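# A Sharp Bound on the Approximation Error of Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many hidden units a restricted Boltzmann machine needs to approximate every distribution on $\{0,1\}^n$ within Kullback–Leibler divergence $\varepsilon\le1$. The answer has order $2^n n^{-2}\min\{\log_2(2/\varepsilon),n\}$. It is $(\frac12+o(1))\,2^n n^{-2}\log_2(1/\varepsilon)$ when $\varepsilon$ tends to zero subexponentially. At fixed accuracy this improves the previous upper bound by a factor $n\log n$, and the machine has far fewer parameters than the set of distributions has dimensions. The lower bound holds for Boltzmann machines of any architecture with unrestricted weights.

## 1 Introduction, Results

The restricted Boltzmann machine (RBM) is the basic generative network with one hidden layer, and it has long been known to be a universal approximator. Most work on its size asks for arbitrarily small error from a fixed number of units. In learning, some error is always tolerated, so the relevant quantity is the largest error of a machine of given size. Finding sharp upper and lower bounds on this quantity is one of the open problems in Montúfar's survey [1]. In this paper we give such bounds.

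Write $Q^n=\{0,1\}^n$ and $N=2^n$. The symbol $\log$ denotes the binary logarithm, and $\mathrm{KL}(p\|q)=\sum_x p(x)\log\frac{p(x)}{q(x)}$.

**Definition 1.1.** Let $\mathrm{RBM}_{n,m}$ be the set of distributions on $Q^n$ of the form
$$q(x)\propto e^{\ell_0(x)}\prod_{j=1}^m\left(1+e^{\ell_j(x)}\right),$$
where $\ell_0,\dots,\ell_m$ are affine functions. The maximal approximation error and the size needed for accuracy $\varepsilon$ are
$$D(n,m)=\sup_p\ \inf_{q\in \mathrm{RBM}_{n,m}}\mathrm{KL}(p\|q),\qquad m^*(n,\varepsilon)=\min\{m: D(n,m)\le\varepsilon\},$$
where $p$ ranges over all distributions on $Q^n$.

We obtain three estimates. For all sufficiently large $n$ and all $0<\varepsilon\le1$, with absolute implied constants,
$$m^*(n,\varepsilon)=\Theta\left(\frac{2^n}{n^2}\,\min\left\{\log\frac2\varepsilon,\ n\right\}\right).\tag{1}$$
If $n\to\infty$, $\varepsilon\to0$ and $\log(1/\varepsilon)=o(n)$, then
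$$m^*(n,\varepsilon)=\left(\frac12+o(1)\right)\frac{2^n}{n^2}\log\frac1\varepsilon .\tag{2}$$
For fixed $\alpha\in(0,1)$, large $n$ and $2^{\alpha n}\le m\le 2^n/n^2$,
$$D(n,m)=n-\log m-2\log n+O_\alpha(1).\tag{3}$$
In particular, $D(n,m)$ tends to zero as $n\to\infty$ if and only if $mn^2/2^n\to\infty$.

Freund and Haussler [2] and Le Roux and Bengio [3] showed that about $2^n$ hidden units give $D(n,m)=0$. Montúfar and Ay [4] reduced this to $2^{n-1}-1$, and Montúfar and Rauh [5] to $O(2^n\log n/n)$. To our knowledge, the last bound was also the best available at any fixed accuracy. For smaller machines, Montúfar, Rauh and Ay [6] proved $D(n,m)\le n-\log(m+1)+O(1)$. In the other direction, counting parameters shows that $D(n,m)=0$ requires $m\ge 2^n/(n+1)-1$, see [1]. This count says nothing about positive error, and by (1) it overstates the size needed at fixed accuracy by a factor of order $n$.

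To get below the parameter count, each weight has to carry about $n$ bits of information on the target. A hyperplane through $n$ freely chosen vertices of the cube carries that much. The difficulty is that a hidden unit adds a convex function to $\ln q$, always with coefficient $+1$. A unit that detects such a hyperplane also changes $\ln q$ by a huge amount on a whole halfspace, and we cannot subtract a similar unit to undo the change.

Several ingredients come from earlier work. Montúfar and Rauh [5] used one unit in its linear range to control many values at once. Splitting the cube into Hamming spheres and grouping equal patterns goes back to Lupanov [7]. The recent preprint [8] covers any subset of the cube exactly by $O(2^n/n^2)$ hyperplanes, and our Lemma A.2 follows its use of the Sauer–Shelah lemma. The constant in (2) relies on a theorem of Odlyzko [9]. In the lower bound we treat exponentials of weights as variables and count sign patterns of polynomials, as Bartlett and Williamson [10] did for sigmoidal networks.

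Our construction places the unwanted effects of all units in one linear space of dimension $O(2^n/n)$. Any element of this space, however large its values, can be cancelled with $O(2^n/n^2)$ further units. Modulo this space, a single unit writes an arbitrary pattern on a Hamming sphere at all vertices of a hyperplane simultaneously. We expand the log-probabilities into digits and randomize the digits by adding an element of the same space. Almost every unit can then write a pattern of nearly $n$ bits at nearly $n$ places.

## 2 Constructive Approximation of a Distribution

We work with logarithms of unnormalized probabilities. Put $\mathrm{sp}(t)=\ln(1+e^t)$, so that $\mathrm{sp}(t)-\max\{t,0\}\to0$ as $|t|\to\infty$.

**Definition 2.1.** Let $\mathcal V$ be a linear space of real functions on $Q^n$. For $F:Q^n\to\mathbb R$, let $\mathrm{cost}(F\mid\mathcal V)$ be the least $m$ such that $F$ is a pointwise limit of functions
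$$V+\sum_{j=1}^m \mathrm{sp}(\ell_j),\qquad V\in\mathcal V,\quad \ell_j\text{ affine}.$$
We call each $\mathrm{sp}(\ell_j)$ a unit. When $\mathcal V$ consists of the constants, we write $\mathrm{cost}(F)$.

The cost is subadditive in $F$. Approximating each $V$ in the defining sequence gives
$$\mathrm{cost}(F)\le \mathrm{cost}(F\mid\mathcal V)+\sup_{V\in\mathcal V}\mathrm{cost}(V).\tag{4}$$
If $\mathrm{cost}(F)\le m$, the distribution proportional to $e^F$ lies in the closure of $\mathrm{RBM}_{n,m}$.

Throughout this section $0<\delta\le\frac1{10}$ is fixed, and $n$ is sufficiently large in terms of $\delta$ only. Let $k$ be the largest number of the form $2^i-1$ with $k\le\delta n$. Then $k\ge\delta n/3$. Put $d=n-2k$ and write
$$x=(y,z,w)\in Q^d\times Q^k\times Q^k .$$

Let $H\subset Q^k$ be the Hamming code. It has $2^k/(k+1)$ elements, and the balls of radius one around them partition $Q^k$. For $c\in H$, let $S_c$ be the set of the $k$ neighbours of $c$. We use two elementary facts. The Hamming distance $\mathrm{dist}(\cdot,c)$ to any fixed vertex is affine on the cube. Every function on a ball of radius one is the restriction of an affine function.

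Let $E$ be the set of points with $z\in H$ or $w\in H$. Its complement is partitioned into $T=N/(k+1)^2$ *tiles*
$$\{y\}\times S_c\times S_{c'},\qquad y\in Q^d,\quad c,c'\in H .$$
Let $\mathcal U$ be the linear space of functions that, on each tile, are a function of $z$ plus a function of $w$. Their values on $E$ are unrestricted. The first lemma shows that all elements of $\mathcal U$ are cheap.

**Lemma 2.1.**

1. Every function of $(z,w)$ alone has cost at most $4^k$.
2. Let $Z\subset Q^k$. Every function that vanishes for $z\notin Z$ has cost at most $|Z|\,2^{n-k}/(k+1)+4^k$. The same holds with $z$ and $w$ exchanged.
3. Every $U\in\mathcal U$ has cost at most $3T+2\cdot4^k=O_\delta(N/n^2)$.

*Proof.* All limits are taken as $M\to\infty$.

1) After adding a constant, we may assume that the function is positive. For each $(z_0,w_0)$ take the unit with argument $b-M\,\mathrm{dist}((z,w),(z_0,w_0))$, where $\mathrm{sp}(b)$ is the required value at $(z_0,w_0)$. The sum of these units converges to the function.

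2) Call the function $F$. For each $y_0\in Q^d$, $z_0\in Z$ and $c\in H$, choose an affine $g(w)$ that agrees with $F(y_0,z_0,w)$ on the ball around $c$. Take the unit with argument
$$M\left(\tfrac32-\mathrm{dist}(w,c)-2\,\mathrm{dist}((y,z),(y_0,z_0))\right)+g(w).$$
If $(y,z)=(y_0,z_0)$, the bracket equals $\frac32$ at $w=c$ and $\frac12$ on $S_c$. At all other points it is at most $-\frac12$. Hence these $|Z|\,2^{n-k}/(k+1)$ units sum to
$$F+M\,\mathbf 1_Z(z)\left(\tfrac12+\mathbf 1_H(w)\right)+o(1).$$
The middle term depends only on $(z,w)$, so the claim follows from part 1 and (4).

3) On a tile $\{y_0\}\times S_c\times S_{c'}$, the function $U$ agrees with an affine function $g(z,w)$. Take the unit with argument
$$M\left(\tfrac52-\mathrm{dist}(z,c)-\mathrm{dist}(w,c')-\mathrm{dist}(y,y_0)\right)+g(z,w).$$
Outside $E$, the first two distances are at least one. There the bracket equals $\frac12$ on the tile and is at most $-\frac12$ off it. So outside $E$ the $T$ units sum to $U+M/2+o(1)$.

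It remains to correct a constant and a function supported on $E$. The latter is the sum of a function supported on $z\in H$ and a function supported on $w\in H$. By part 2, each costs at most $T+4^k$. Now apply (4). ∎

Call a set $Y\subset Q^d$ *flat* if it is the zero set in $Q^d$ of an affine function. Single points are flat.

A *position* is a pair $(z_0,c')$ with $z_0\in Q^k\setminus H$ and $c'\in H$. The *row* of $y$ at this position is $\{y\}\times\{z_0\}\times S_{c'}$. The $k$ values of a function on a row form its *pattern* there. There are at most $4^k/k$ positions and at most $N/k$ rows, and the rows partition $Q^n\setminus E$.

The next lemma is the central step of the construction.

**Lemma 2.2.** Let $Y$ be flat, let $(z_0,c')$ be a position, and let $g:S_{c'}\to\mathbb R$ be arbitrary. Let $\Phi(y,z,w)=g(w)$ on $Y\times\{z_0\}\times S_{c'}$, and $\Phi=0$ elsewhere. Then $\mathrm{cost}(\Phi\mid\mathcal U)\le1$.

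*Proof.* Let $h$ be an affine function with zero set $Y$. Let $c\in H$ satisfy $z_0\in S_c$, and extend $g$ to an affine function. Define
$$\tau_M(y,z)=M^2h(y)+M\left(1-\mathrm{dist}(z,z_0)\right),$$
$$\ell_M=M^3\left(2-\mathrm{dist}(z,c)-\mathrm{dist}(w,c')\right)+\tau_M(y,z)+g(w).$$
Consider a point outside $E$. If $(z,w)\notin S_c\times S_{c'}$, the coefficient of $M^3$ is at most $-1$, so $\mathrm{sp}(\ell_M)\to0$.

If $(z,w)\in S_c\times S_{c'}$, that coefficient is zero. Moreover, $1-\mathrm{dist}(z,z_0)$ equals $1$ for $z=z_0$ and $-1$ otherwise. Thus $\tau_M\to+\infty$ in the following two disjoint cases:

- $h(y)>0$;
- $y\in Y$ and $z=z_0$.

In all other cases $\tau_M\to-\infty$. Therefore
$$\mathrm{sp}(\ell_M)=\max\{\tau_M(y,z),0\}+g(w)\,\mathbf 1[h(y)>0]+\Phi+o(1).$$

Let $U_M$ equal the first two terms on $Q^d\times S_c\times S_{c'}$, equal $\mathrm{sp}(\ell_M)$ on $E$, and vanish elsewhere. On a tile $y$ is fixed, so the first term depends only on $z$ and the second only on $w$. Hence $U_M\in\mathcal U$, and $\mathrm{sp}(\ell_M)-U_M\to\Phi$ on all of $Q^n$. ∎

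This lemma reduces approximation to a combinatorial task. At each position we sort the points $y$ into classes according to their pattern, and we partition each class into flat sets. The total number of flat sets bounds the cost modulo $\mathcal U$. We first do this for functions with small average, without regard to constants.

**Lemma 2.3.** Let $A:Q^n\to\{0,1,\dots,n\}$ satisfy $\sum_xA(x)\le N$. Then $\mathrm{cost}(tA\mid\mathcal U)=O_\delta(N/n^2)$, uniformly in $t\in\mathbb R$.

*Proof.* Suppose the pattern of $A$ on a row has sum $\sigma$. Write it as a sum of $\lceil\sigma/k\rceil\le n$ nonnegative integer vectors, each with sum at most $k$, and number these summands. Over all rows there are at most $N/k+N/k=2N/k$ summands.

There are $\binom{2k}{k}\le4^k$ possible vectors. For each position, each index $j\le n$ and each vector $g$, let $Y$ be the class of those $y$ whose row at that position has $j$-th summand $g$. The number of classes is at most $n\,16^k\le n2^{0.4n}$.

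Apply Lemma A.2 with $s=\lceil n/10\rceil$. The entropy bound for binomial sums gives
$$\sum_{j<s}\binom dj\le\sum_{j\le n/10}\binom nj\le2^{0.47n}.$$
So each class $Y$ splits into at most $10|Y|/n+2^{0.47n}$ flat sets. Apply Lemma 2.2 to each of them with the pattern $tg$. The resulting functions sum to $tA$ outside $E$, and functions supported on $E$ belong to $\mathcal U$. Hence
$$\mathrm{cost}(tA\mid\mathcal U)\le\frac{20N}{kn}+n2^{0.87n}=O_\delta(N/n^2).\qquad∎$$

Arbitrary classes need not contain flat sets of size close to $n$, but random classes do. We can make the classes random because every function of $(y,w)$ belongs to $\mathcal U$. This is the subtractive dither of quantization theory.

**Lemma 2.4.** Let $L\ge1$, and let $A:Q^n\to\mathbb Z$ satisfy $0\le A<2^L$. Then for every real $t$,
$$\mathrm{cost}(tA\mid\mathcal U)\le\left(\frac{L}{(1-4\delta)^2}+O_\delta(1)\right)\frac N{n^2}.$$

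*Proof.* *Randomization of the digits.* Put
$$\beta=\left\lfloor\frac{(1-3\delta)n}{k}\right\rfloor,\qquad J=\left\lceil \frac L\beta\right\rceil,\qquad B=2^{\beta J},\qquad s=\lceil(1-3\delta)n\rceil .$$
Then $(1-4\delta)n\le\beta k\le d-\delta n$ and $d-s\ge\delta n-1$.

Choose the values $r(y,w)$ independently and uniformly from $\{0,\dots,B-1\}$. Write $A+r=A'+BK$ with $0\le A'<B$ and $K\in\{0,1\}$. Let $A'_0,\dots,A'_{J-1}$ be the digits of $A'$ in base $2^\beta$. Then
$$tA=\sum_{j<J}t2^{\beta j}A'_j+tBK-tr.\tag{5}$$
The last term lies in $\mathcal U$. By Lemma 2.3, the term $tBK$ costs $O_\delta(N/n^2)$ modulo $\mathcal U$ for every choice of $r$.

*Estimation of the number of flat sets.* Fix a digit $j$ and a position. The patterns of $A'_j$ at this position are independent for different $y$, and each is uniform over $2^{\beta k}$ possibilities.

Order $Q^d$ uniformly at random, independently of $r$. Cut each class of equal patterns into consecutive groups of $s$ points, leaving fewer than $s$ points over. The law of this grouping is invariant under all permutations of $Q^d$. So every $s$-element subset has the same probability of being a group.

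Let $\varphi$ be the fraction of $s$-element subsets that are not flat. There are at most $2^d/s$ groups, so the expected number of groups that are not flat is at most $\varphi2^d/s$. Split these groups and the leftovers into single points. This partitions all classes into flat sets, whose expected number is at most
$$\frac{2^d}{s}+\varphi2^d+s2^{\beta k}\le2^d\left(\frac1s+\varphi+n2^{-\delta n}\right)\le\frac{2^d}{(1-4\delta)n}.$$
The last inequality holds for large $n$, because $\varphi$ is exponentially small by Lemma A.3.

Now sum over the $J$ digits and the at most $4^k/k$ positions. By linearity of expectation, some outcome uses at most
$$\left(\frac L\beta+1\right)\frac{N}{(1-4\delta)kn}\le\frac{LN}{(1-4\delta)^2n^2}+O_\delta\!\left(\frac N{n^2}\right)$$
flat sets in total. By Lemma 2.2, this bounds the cost modulo $\mathcal U$ of the sum over $j$ in (5). ∎

It remains to encode a distribution by integers. The divergence is quadratic in small errors of the log-probabilities, so about $\frac12\log(1/\varepsilon)$ bits per point suffice. Large probabilities are handled separately by Lemma 2.3.

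**Theorem 2.5.** Let $0<\delta\le\frac1{10}$, and let $n$ be sufficiently large in terms of $\delta$. Then for all $0<\varepsilon\le1$,
$$m^*(n,\varepsilon)\le\left(\frac{1+\delta}{2(1-4\delta)^2}\log\frac1\varepsilon+O_\delta(1)\right)\frac{2^n}{n^2}.$$
Moreover, $m^*(n,\varepsilon)=O(2^n/n)$ uniformly in $\varepsilon$.

*Proof.* *Choice of the approximant.* Let $p$ be a distribution. Put $\eta=\sqrt\varepsilon/2$ and $\rho(x)=Np(x)$, and define
$$A_0=\lfloor\ln\max\{1,\rho\}\rfloor,\qquad G=\ln(\eta^2+\rho)-A_0-2\ln\eta,\qquad A_1=\lfloor G/\eta\rfloor .$$
We have $0\le A_0\le\min\{n,\rho\}$, so $\sum_xA_0(x)\le N$. Also
$$\eta^2\le(\eta^2+\rho)e^{-A_0}\le1+e,$$
so $0\le G<2+2\ln(1/\eta)$. Thus $0\le A_1<2^L$, where
$$L=\log\frac{2+2\ln(1/\eta)}{\eta}\le\frac{1+\delta}2\log\frac1\varepsilon+O_\delta(1).$$
Let $F=A_0+\eta A_1$, and let $q^*$ be the distribution proportional to $e^F$.

*Estimation of the error.* Define the distribution $p'=(\eta^2+\rho)/(N(1+\eta^2))$ and the rounding error $\xi=G-\eta A_1\in[0,\eta)$. Then $q^*\propto p'e^{-\xi}$, and so
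$$\mathrm{KL}(p\|q^*)\ln2=\mathbb E_p\ln\frac p{p'}+\mathbb E_p\xi+\ln\mathbb E_{p'}e^{-\xi}.$$
Since $p\le(1+\eta^2)p'$, the first term is at most $\eta^2$ and the second is at most $\mathbb E_{p'}\xi+\eta^3$. Since $e^{-\xi}\le1-\xi+\eta^2/2$, the third is at most $-\mathbb E_{p'}\xi+\eta^2/2$. As $\eta\le\frac12$, the sum is at most $2\eta^2=\varepsilon/2$. Hence $\mathrm{KL}(p\|q^*)<\varepsilon$.

The distribution $q^*$ is strictly positive, so the same inequality holds for all $q$ close enough to $q^*$. In particular, it holds for some $q\in\mathrm{RBM}_{n,m}$ whenever $m\ge\mathrm{cost}(F)$.

*Estimation of the number of units.* By subadditivity and (4),
$$\mathrm{cost}(F)\le\mathrm{cost}(A_0\mid\mathcal U)+\mathrm{cost}(\eta A_1\mid\mathcal U)+\sup_{U\in\mathcal U}\mathrm{cost}(U).$$
Lemmas 2.3, 2.4 and 2.1 bound the three terms and give the first claim. For the second, apply part 2 of Lemma 2.1 with $\delta=\frac1{10}$ and $Z=Q^k$. It shows that every function has cost at most $N/(k+1)+4^k=O(N/n)$. ∎

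## 3 Necessary Size of a Boltzmann Machine

The lower bound does not use the bipartite structure. By a *Boltzmann machine with $P$ parameters* we mean any family
$$q_\theta(x)\propto\sum_{v}\exp\Big(\sum_{i=1}^P\theta_i f_i(x,v)\Big),\qquad\theta\in\mathbb R^P,$$
where $v$ ranges over a finite set of hidden states and the $f_i$ are fixed functions with values in $\{0,1\}$. This includes deep and fully connected machines. For $\mathrm{RBM}_{n,m}$ we have $P=mn+m+n$.

The weights are unbounded, so we discretize the probabilities instead.

**Lemma 3.1.** Let $P\le N$, $0<\eta\le1$ and $J=\lceil\eta^{-1}\log(N/\eta)\rceil$. There is a set $\mathcal N$ of at most $(8eNJ)^P$ positive functions on $Q^n$, each with sum at most $1+2\eta$, such that every $q_\theta$ satisfies $q_\theta\le\hat q$ for some $\hat q\in\mathcal N$.

*Proof.* Put $a_j=\eta(1+\eta)^j/N$ for $0\le j\le J$. Since $1+\eta\ge2^\eta$, we have $a_J\ge1$. Let $\hat q_\theta(x)$ be the least $a_j$ with $a_j\ge q_\theta(x)$. Then $\hat q_\theta\le(1+\eta)q_\theta+\eta/N$, which gives the bound on the sum.

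In the variables $e^{\theta_1},\dots,e^{\theta_P}$, the unnormalized probability $R_x$ of $x$ is a multilinear polynomial, so its degree is at most $P$. The function $\hat q_\theta$ is determined by the signs of the $NJ$ polynomials
$$R_x-a_j\sum_{x'}R_{x'},\qquad x\in Q^n,\quad 0\le j<J.$$
By Lemma A.4, there are at most $(8eNJ)^P$ such sign vectors. ∎

**Theorem 3.2.** Let $n\ge4$ and $\varepsilon>0$. Suppose that a Boltzmann machine with $P\ge1$ parameters satisfies $\inf_\theta\mathrm{KL}(p\|q_\theta)\le\varepsilon$ for every $p$. Then:

1. $\varepsilon\ge n-\log(18Pn)$.
2. If $\varepsilon\le1$ and $\lambda=\frac12\log(1/\varepsilon)$, then
$$P\ge\frac{(N-1)(\lambda-3)}{n+\lambda+\log(n+\lambda)+6}.$$

*Proof.* Both claims are trivial for $P>N$, so assume $P\le N$.

1) Apply Lemma 3.1 with $\eta=1$, and put $s=3Pn$. Then $|\mathcal N|\le(8eNn)^P\le2^s$. For independent uniform points $x_1,\dots,x_s\in Q^n$,
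$$\mathbb E\sum_{\hat q\in\mathcal N}\prod_{i=1}^sN\hat q(x_i)\le2^s3^s .$$
Fix points for which the sum is at most $6^s$. Then $\prod_iNq_\theta(x_i)\le6^s$ for all $\theta$. The empirical distribution $p$ of these points has entropy at most $\log s$. Hence, for every $\theta$,
$$\mathrm{KL}(p\|q_\theta)\ge n-\log s-\frac1s\sum_{i=1}^s\log\big(Nq_\theta(x_i)\big)\ge n-\log(6s).$$

2) Apply Lemma 3.1 with $\eta=\sqrt\varepsilon=2^{-\lambda}$. Pinsker's inequality states that $\|p-q\|_1^2\le2\ln2\cdot\mathrm{KL}(p\|q)$. So every $p$ is within $\ell_1$-distance $1.2\eta$ of some $q_\theta$, and hence within $3.2\eta$ of an element of $\mathcal N$.

Project onto $N-1$ coordinates. The image of the probability simplex has volume $1/(N-1)!$, while an $\ell_1$-ball of radius $3.2\eta$ has volume $(6.4\eta)^{N-1}/(N-1)!$. Therefore
$$\log|\mathcal N|\ge(N-1)(\lambda-3).$$
On the other hand, $J\le2(n+\lambda)2^\lambda$, so
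$$\log|\mathcal N|\le P\big(n+\lambda+\log(n+\lambda)+6\big).\qquad∎$$

We can now combine the two directions.

**Theorem 3.3.** The estimates (1), (2) and (3) hold.

*Proof.* For an RBM, $P<(m+1)(n+1)$. We keep the notation $\lambda=\frac12\log(1/\varepsilon)$.

*Estimate (1).* The upper bound is Theorem 2.5 with $\delta=\frac1{10}$. If $\lambda\le6$, part 1 of Theorem 3.2 gives $P\ge N/(36n)$. If $\lambda\ge6$, the denominator in part 2 is at most $6\max\{n,\lambda\}$, so
$$P\ge\frac{(N-1)\min\{\lambda,n\}}{12n}.$$
Since $\log(2/\varepsilon)=2\lambda+1$, the lower bound follows in both cases.

*Estimate (2).* Here $\lambda\to\infty$ and $\lambda=o(n)$. Part 2 of Theorem 3.2 gives $P\ge(1-o(1))N\lambda/n$, so $m^*\ge(1-o(1))N\lambda/n^2$. Theorem 2.5 gives, for every $\delta\in(0,\frac1{10}]$,
$$\limsup\frac{m^*n^2}{N\lambda}\le\frac{1+\delta}{(1-4\delta)^2}.$$
Now let $\delta\to0$.

*Estimate (3).* As $P\le3mn$, part 1 of Theorem 3.2 gives
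$$D(n,m)\ge n-\log(54mn^2).\tag{6}$$
For the upper bound, (1) provides a constant $C\ge1$ with $m^*(j,1)\le C2^j/j^2$ for all large $j$. Put $j=\lfloor\log(m\alpha^2n^2/C)\rfloor$. For large $n$ we have $\alpha n\le j\le n$, and hence $C2^j/j^2\le m$.

Let $p'$ be the marginal of $p$ on the first $j$ coordinates. The product $q$ of any $q'\in\mathrm{RBM}_{j,m}$ with the uniform distribution on the other coordinates lies in $\mathrm{RBM}_{n,m}$. By the chain rule, $\mathrm{KL}(p\|q)\le\mathrm{KL}(p'\|q')+n-j$. Therefore
$$D(n,m)\le n-j+1\le n-\log(mn^2)+2\log\frac1\alpha+\log C+2.\qquad∎$$

## 4 Conclusion

Theorem 3.3 gives the order of the necessary and sufficient size of an RBM at every accuracy $\varepsilon\le1$. It also gives the maximal error of an exponentially large RBM up to an additive constant. Counting parameters predicts the right order only when the error is exponentially small.

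In the range of (2), each weight stores $(1+o(1))n$ bits about the target. By Theorem 3.2, no Boltzmann machine does better. In that range, neither depth nor connections among hidden units reduce the leading term of the worst-case number of parameters.

Two questions are not settled here. First, the leading constant in (1) is determined only in the range of (2). Second, for $1\le m\le2^{o(n)}$ the lower bound (6) remains valid, but we do not match it. It differs from the upper bound of [6] by $2\log n+O(1)$.

The construction uses very large weights whose effects cancel almost exactly. It therefore describes what the model can represent, and it gives no guarantee about what training will find.

## A Necessary Lemmas

We collect here the facts on flat sets and on polynomials used above.

**Lemma A.1.** The intersection of $Q^d$ with an affine subspace of $\mathbb R^d$ is flat.

*Proof.* Let the subspace be given by affine equations $h_1=\dots=h_l=0$. For each vertex $y$ outside it, the vectors $a\in\mathbb R^l$ with $\sum_ia_ih_i(y)=0$ form a proper subspace. Choose $a$ outside these finitely many subspaces. Then $\sum_ia_ih_i$ has the required zero set. ∎

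**Lemma A.2** (cf. [8]). Let $1\le s\le d$. Every $Y\subset Q^d$ can be partitioned into at most $|Y|/s+\sum_{j<s}\binom dj$ flat sets.

*Proof.* Suppose $|Y|>\sum_{j<s}\binom dj$. By the Sauer–Shelah lemma [11], there is a set $I$ of $s$ coordinates such that $Y$ projects onto all of $\{0,1\}^I$. For each $i\in I$, choose $y^{(i)}\in Y$ whose projection is the $i$-th unit vector. The solutions in $Q^d$ of the affine equations
$$\sum_{i\in I}y_i=1,\qquad y=\sum_{i\in I}y_i\,y^{(i)}$$
are exactly these $s$ points. By Lemma A.1, they form a flat set. Remove it and repeat. When the process stops, split the remainder into single points. ∎

**Lemma A.3.** Let $1\le s\le d-10d/\ln d$. The fraction of $s$-element subsets of $Q^d$ that are not flat is at most $O(d^3(3/4)^d)+2^{s-d}$.

*Proof.* Identify $Q^d$ affinely with $\{\pm1\}^d$, and choose $v_1,\dots,v_s$ independently and uniformly. For this range of $s$, Odlyzko's theorem [9] states that their linear span contains a $\pm1$ vector other than $\pm v_1,\dots,\pm v_s$ with probability
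$$4\binom s3\left(\frac34\right)^d+O\left(\left(\frac7{10}\right)^d\right),$$
uniformly in $s$.

A subspace of dimension $j$ contains at most $2^j$ sign vectors, because some $j$ coordinates determine its elements. So the $v_i$ are linearly dependent with probability at most $\sum_{j<s}2^{j-d}\le2^{s-d}$.

Suppose that neither event occurs. Then the $v_i$ are distinct, and by linear independence their affine hull contains no $-v_i$. The hull thus meets the cube exactly in $\{v_1,\dots,v_s\}$, which is flat by Lemma A.1. Conditioning on distinctness can only increase the probability of this outcome, and it yields a uniform $s$-element subset. ∎

The last lemma is Warren's bound [12], in the form given by Goldberg and Jerrum [13].

**Lemma A.4.** Let $K\ge P$ and $\Delta\ge1$. Any $K$ real polynomials of degree at most $\Delta$ in $P$ variables take at most $(8e\Delta K/P)^P$ distinct sign vectors in $\{-,0,+\}^K$.
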